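\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{Completeness of Geometric Message Passing\\ from Nearest Neighbors on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network for three-dimensional point clouds is \emph{complete} when it separates every two clouds that differ by more than a rotation and a relabeling. Dym, Amir, Dang and Morris recently showed that message passing can be complete while storing only scalars and vectors at the nodes. Their proof has two heavy ingredients: Leech's classification of balanced sets on the sphere, and a computer verification of the colorings of these sets.

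We prove the same theorem, in full generality, without either ingredient. The first layer of the network already tells each point the total multiplicity of its nearest neighbors on the sphere. Once this number is part of the point's color, a short local argument determines the nearest-neighbor graph of a balanced cloud. The cloud is then recovered by counting the points of each color and degree. The proof uses only elementary spherical geometry and can be checked by hand.
\end{abstract}

\section{Introduction}

Molecules and three-dimensional shapes are usually given to a learning algorithm as \emph{point clouds}. The order of the points and the orientation of the axes carry no information, so networks for such data are built to ignore both. A network that ignores nothing else is called \emph{complete}.

Message passing on pairwise distances is not complete~\citep{pozdnyakov}. Completeness can be obtained from high-order representations of the rotation group~\citep{dymmaron}, or from features attached to pairs of points~\citep{dellerose,hordan}, but both are expensive. Dym, Amir, Dang and Morris~\citep{dadm} proved that two equivariant vectors per point suffice.

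If these two vectors can be made linearly independent at some point, they define a frame, and the cloud can be read off in that frame. The difficulty lies in the remaining clouds, whose directions form a \emph{color-balanced} subset of the sphere. For these, the proof in~\citep{dadm} imports Leech's classification of balanced sets~\citep{leech} and tells the listed sets apart by second moments and minimum distances. It then determines their colorings, which for the sixteen polyhedral sets is done by a program working in a number field of degree~$16$.

\paragraph{Main contribution.}
We give a self-contained proof of the completeness theorem of~\citep{dadm}, for the same architecture and with no restriction on the clouds. The simplification comes from the choice of colors. In~\citep{dadm}, the color of a direction describes the points on its ray. We let it describe everything the first layer sees from that direction. The reduction to color-balanced sets goes through as before, but it now yields more: points of equal color have equal \emph{weighted degree} in the nearest-neighbor graph. This makes local structure spread from one edge to the whole graph, and four short cases determine the graph.

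\paragraph{Significance.}
The entire argument, including the part previously supplied by Leech's theorem, fits in a few pages and needs no coordinates for any polyhedron. We emphasize that we do not reprove Leech's theorem. We arrive at the shapes on his list under an additional hypothesis, which the network provides at no cost.

\subsection{Related work}

\paragraph{The original proof.}
The architecture, the theorem and the reduction to color-balanced sets are due to~\citep{dadm}. The frame argument in that reduction goes back to works such as~\citep{du,luo}. We also take two ideas from~\citep[Appendix~B.2]{dadm}: small shells force equalities between colors, and two colorings can be matched by permuting blocks of equal size. We prove all of these steps below.

\paragraph{Balanced sets.}
Leech~\citep{leech} classified balanced subsets of the sphere by what Cohn et al.~\citep{ceks} describe as an extensive case analysis. The method, carried out for the plane by Pierson and Wellman~\citep{pw}, takes two closest points and examines each possible pair of degrees. Our local tools come from this method. They are the acuteness of the angles at a point of degree five (see~\citep[Lemma~2.2]{pw}), the use of a second shell, and the identification of points that would otherwise be too close. Nearest-neighbor graphs on the sphere were used earlier by Sch\"utte and van der Waerden~\citep{svdw}. What we add is the weighted degree, which removes most of the cases.

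\section{Background}

\paragraph{Basic notation.}
We write $[n]=\{1,\dots,n\}$, use $\ms{\cdots}$ for multisets, and let $S^2\subset\R^3$ be the unit sphere. Distances on $S^2$ are spherical and are measured in degrees, while $\|\cdot\|$ is the Euclidean norm. The angle at $v$ between the shortest arcs to $x$ and to $y$ is $\angle xvy\in[0^\circ,180^\circ]$.

\paragraph{Attributed point clouds and congruence.}
A cloud is a tuple $\X=((x_i,q_i))_{i\in[n]}$ of positions $x_i\in\R^3$ and charges $q_i\in\R^d$. Points may coincide or lie at the origin. Put $r_i=\|x_i\|$, and $u_i=x_i/r_i$ if $r_i>0$. Two clouds are \emph{congruent} if $\ms{(Rx_i,q_i):i\in[n]}=\ms{(x_i',q_i'):i\in[n]}$ for some $R\in\SO(3)$. A map is \emph{invariant} if it agrees on congruent clouds.

\paragraph{Spherical geometry.}
We use three textbook facts.
\begin{enumerate}[label=(S\arabic*)]
\item If two sides of a spherical triangle are fixed, the third increases strictly with the included angle. It is at most the third side of the planar triangle with the same two sides and included angle.
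\item (Gauss--Bonnet.) The area of a region $F$ bounded by great-circle arcs is a fixed positive multiple of $360^\circ\chi(F)$ minus the sum of its exterior angles. In particular, the angles of a triangle sum to more than $180^\circ$.
\item An edge-to-edge tiling of $S^2$ by congruent regular polygons, with at least three sides and angles below $180^\circ$, is the radial projection of a Platonic solid. If instead regular $3$-, $k$-, $3$- and $k$-gons surround every vertex in this order, the tiling is the cuboctahedron for $k=4$ and the icosidodecahedron for $k=5$.
\end{enumerate}
For (S3), note that (S2) leaves only the five Platonic vertex patterns in the first statement. In both statements the pattern fixes the edge length, since the angle of a regular polygon grows with its side, and one tile then fixes all the others. See~\citep[Chapter~II]{coxeter} for these solids.

\section{The message-passing architecture}

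The architecture of~\citep{dadm} computes
\begin{align*}
h_i&=\phi_0\bigl(q_i,r_i,\ms{(q_j,r_j,x_i\cdot x_j):j\in[n]}\bigr),\\
y_{i,k}&=x_i+\sum_{j=1}^n\psi_k(h_i,h_j,x_i\cdot x_j)\,x_j,\qquad k=1,2,\\
z_i&=\phi_1(g_i,P_i),\\
E(\X)&=\phi_2\bigl(\ms{(h_i,z_i):i\in[n]}\bigr),
\end{align*}
where
\begin{gather*}
g_i=\bigl(\|y_{i,1}\|^2,\ \|y_{i,2}\|^2,\ y_{i,1}\cdot y_{i,2}\bigr),\qquad P_i=\ms{(h_j,p_{ij}):j\in[n]},\\
p_{ij}=\bigl(y_{i,1}\cdot x_j,\ y_{i,2}\cdot x_j,\ (y_{i,1}\times y_{i,2})\cdot x_j\bigr).
\end{gather*}
Here $\phi_0,\phi_1,\phi_2$ are arbitrary vector-valued functions, and $\psi_1,\psi_2$ are arbitrary real-valued functions. Let $\F(d)$ be the set of all maps $E$ of this form.

\section{Completeness theorem}

\begin{theorem}[{\citep[Theorem~4.1]{dadm}}]\label{thm:main}
Let $d,n\ge1$. Every $E\in\F(d)$ is invariant. For any two non-congruent clouds $\X,\X'\in(\R^3\times\R^d)^n$, some $E\in\F(d)$ satisfies $E(\X)\ne E(\X')$.
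\end{theorem}

\begin{proof}[Proof idea]
There are three steps, which Appendices~\ref{app:main} and~\ref{app:lemma} carry out in full.

\step{1. A frame determines the cloud.}
If $y_{i,1}$ and $y_{i,2}$ are independent, then $(g_i,P_i)$ lists all the points in a known, positively oriented basis.

\step{2. Without a frame, the refined colors are balanced.}
Project the cloud to the sphere, and color each direction by the information that the first layer collects there. The function $\psi_2$ can select the directions of one color at one distance from $u_i$. If no choice produces a frame, all these selections sum to multiples of $u_i$.

\step{3. The balanced case.}
Join the closest pairs of directions. Every vertex of the resulting graph has degree $2$, $3$, $4$ or $5$. Balance forces its neighbors to share a color, except that in degree $4$ only opposite neighbors must do so. Equal colors have equal weighted degrees, so what happens at one edge is repeated at the next. The graph turns out to be a polygon or one of a few classical tilings, and these have different degree counts. The network sees how many directions have each color and degree, which identifies both the shape and its coloring.
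\end{proof}

\section{Conclusion and future directions}

Completeness of this architecture follows from elementary properties of a nearest-neighbor graph, once all the information in the first layer is used. Our argument depends on the two-dimensional sphere through the bound on degrees and through Gauss--Bonnet, so higher dimensions need other ideas. It would also be interesting to know whether Leech's theorem itself has a proof of comparable length.

\paragraph{AI-usage statement.}
This paper was written by Claude, an AI system. Its proofs have not been independently refereed.

\appendix

\section{Proof of the completeness theorem}\label{app:main}

We deduce Theorem~\ref{thm:main} from one geometric lemma, which is proved in Appendix~\ref{app:lemma}.

Let $S\subset S^2$ be finite, and let $\delta$ be the least distance between two of its points. Points at distance $\delta$ are \emph{neighbors}, and $\deg u$ is the number of neighbors of $u$. If $|S|\le1$, there are no neighbors. Given weights $m\colon S\to(0,\infty)$, the \emph{weighted degree} $W(u)$ is the total weight of the neighbors of $u$.

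\begin{definition}
A set $S$ with a coloring $c$ is \emph{color-balanced} if, for all $u\in S$, all $t\in[-1,1]$ and all colors $a$,
\begin{equation}\tag{CB}\label{eq:CB}
\sum_{v\in S:\ u\cdot v=t,\ c(v)=a}v\ \in\ \R u.
\end{equation}
It is \emph{refined} if, for some choice of weights, both $m$ and $W$ are constant on every color class.
\end{definition}

\begin{lemma}[Colors and degrees determine the set]\label{lem:main}
Let $(S,c)$ and $(S',c')$ be refined and color-balanced, and suppose that
\begin{equation}\label{eq:hist}
\ms{(c(u),\deg u):u\in S}=\ms{(c'(u),\deg u):u\in S'}.
\end{equation}
Then some $R\in\SO(3)$ maps $S$ onto $S'$ and preserves colors.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A rotation of the cloud fixes $h_i$ and rotates $y_{i,1}$, $y_{i,2}$ and their cross product, so it fixes $g_i$ and $p_{ij}$. A permutation only reindexes the features. Hence $E$ is invariant.

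Now suppose that $E(\X)=E(\X')$ for all $E\in\F(d)$. We show that the clouds are congruent, marking the features of $\X'$ with primes. Take $\phi_0$ injective on the finitely many inputs that arise from the two clouds. Take $\psi_1=0$, so that $y_{i,1}=x_i$. For any $\psi_2$, we can then take $\phi_1$ and $\phi_2$ injective on their inputs. Thus, for every $\psi_2$,
\begin{equation}\label{eq:records}
\ms{(h_i,g_i,P_i):i\in[n]}=\ms{(h_i',g_i',P_i'):i\in[n]}.
\end{equation}

\step{1. A frame determines the cloud.}
Suppose that $y_{i,1},y_{i,2}$ are independent for some $\psi_2$ and $i$. Choose $l$ with $g_l'=g_i$ and $P_l'=P_i$. The first equality gives $R\in\SO(3)$ with $Ry_{i,k}=y_{l,k}'$ for $k=1,2$, and this rotation also matches the cross products. The second gives a permutation $\pi$ with $h'_{\pi(j)}=h_j$ and $p'_{l\pi(j)}=p_{ij}$ for all $j$. Then $q'_{\pi(j)}=q_j$. Moreover $x'_{\pi(j)}=Rx_j$, since these vectors have the same inner products with a basis. So the clouds are congruent. By symmetry, we may now assume that the two vectors are dependent at every point of both clouds, for every $\psi_2$.

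\step{2. Without a frame, the refined colors are balanced.}
Let $S=\{u_i:r_i>0\}$. For $u\in S$, let $m(u)$ be the number of indices $i$ with $r_i>0$ and $u_i=u$, and define
\[
c(u)=\ms{(q_j,r_j,u\cdot x_j):j\in[n]}.
\]
The entries with $u\cdot x_j=r_j>0$ list the charges and radii on the ray through $u$, and there are $m(u)$ of them. The number of entries with $r_j>0$ and $u\cdot x_j=r_j\cos\delta$ is $W(u)$. Hence $(S,c)$ is refined.

The feature $h_i$ determines $r_i$ and, if $r_i>0$, also $c(u_i)$ and $m(u_i)$, by the same rule in both clouds. Given $t$ and a color $a$, we may therefore set
\[
\psi_2(h_i,h_j,x_i\cdot x_j)=
\begin{cases}
1/(m(u_j)\,r_j)&\text{if } r_i,r_j>0,\ u_i\cdot u_j=t\text{ and }c(u_j)=a,\\
0&\text{otherwise.}
\end{cases}
\]
For $r_i>0$, the vector $y_{i,2}-x_i$ is then the sum in \eqref{eq:CB} at $u=u_i$. As $y_{i,2}$ is a multiple of $y_{i,1}=x_i$, the set $(S,c)$ is color-balanced. The same holds for the set $(S',c')$ built from $\X'$.

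\step{3. The balanced case.}
The first entry of $p_{ij}$ is $x_i\cdot x_j$. So for $r_i>0$, the pair $(h_i,P_i)$ determines $c(u_i)$ and all the numbers
\[
\bigl|\{v\in S:u_i\cdot v=t\}\bigr|=\sum_{j:\ r_j>0,\ u_i\cdot u_j=t}\frac1{m(u_j)},
\]
that is, the list of distances from $u_i$ to the points of $S$. In \eqref{eq:records}, count each index with $r_i>0$ with weight $1/m(u_i)$. We find that $S$ and $S'$ have equally many points with any given color and distance list. The lists together determine $\delta$ and the degrees, so \eqref{eq:hist} holds.

Lemma~\ref{lem:main} gives a color-preserving rotation from $S$ to $S'$. Colors record the radii and charges on each ray, so this rotation matches all the nonzero points. The charges at the origin agree by \eqref{eq:records}, since $h_i$ determines $(q_i,r_i)$. The clouds are therefore congruent.
\end{proof}

\section{Proof of the lemma on color-balanced sets}\label{app:lemma}

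If $|S|\le2$, Lemma~\ref{lem:main} is immediate, because \eqref{eq:CB} forces a two-point set to be antipodal. From now on, $(S,c)$ is refined and color-balanced with $|S|\ge3$, so $\delta<180^\circ$.

Let $G$ be the graph on the points of positive degree, with neighbors joined by arcs of length $\delta$. The other points of $S$ are \emph{isolated}. A \emph{$k$-vertex} is a vertex of degree $k$, and a \emph{gap} is the angle between two consecutive edges at a vertex.

A \emph{shell} around $v\in S$ consists of the points of $S$ at a fixed distance from $v$, strictly between $0^\circ$ and $180^\circ$. Its points have distinct \emph{directions}, which are unit tangent vectors at $v$. Condition \eqref{eq:CB} says that the directions of each color in a shell sum to zero. In particular, \emph{no color occurs exactly once in a shell}.

\subsection{Local constraints}

Let $\varepsilon=2\sin(\delta/2)$ be the least Euclidean distance in $S$. Two neighbors $v\ne w$ of $u$ with $\angle vuw=\theta$ satisfy
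\begin{equation}\label{eq:chord}
\varepsilon\le\|v-w\|=2\sin\delta\,\sin(\theta/2)<2\varepsilon\sin(\theta/2).
\end{equation}

\begin{lemma}[Shells and degrees]\label{lem:star}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A shell of two or three points is equally spaced and has one color. A shell of four points consists of two pairs with opposite directions, and each pair has one color.
\item All gaps exceed $60^\circ$, and every vertex has degree $2$, $3$, $4$ or $5$. At a $4$-vertex, consecutive gaps sum to $180^\circ$. At a $5$-vertex, all gaps are acute and the neighbors have one color.
\item For every edge $uv$ we have $W(v)\ge2m(u)$, with equality exactly when $\deg v=2$. Hence, if two neighbors of $u$ have the same color and one is a $2$-vertex, so is the other.
\item The graph $G$ is embedded and connected. Each face is a disc whose exterior angles sum to less than $360^\circ$.
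\end{enumerate}
\end{lemma}

\begin{proof}
(a) Two or three planar unit vectors with sum zero are equally spaced. Four such vectors form two opposite pairs, because a nonzero vector is a sum of two unit vectors in at most one way. Apply this to the shell and to each of its color classes.

(b) Gaps exceed $60^\circ$ by \eqref{eq:chord}, so degrees are at most $5$. Degree $1$ is impossible, and degree $4$ is covered by (a). Suppose that a gap at a $5$-vertex is at least $90^\circ$. The five edges then make angles of at least $45^\circ$, $45^\circ$, $105^\circ$, $105^\circ$ and $165^\circ$ with its bisector. Their directions cannot sum to zero, since
\[
2\cos45^\circ+2\cos105^\circ+\cos165^\circ<0.
\]
So all five gaps lie strictly between $60^\circ$ and $90^\circ$, and no two edges are opposite. Thus no color occurs exactly once or twice among the five neighbors, and they have one color.

(c) At least two neighbors of $v$ have the color of $u$, and hence weight $m(u)$. Any further neighbor adds positive weight.

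(d) If two edges met other than at a common endpoint, the triangle inequality would give two points at distance less than $\delta$. All gaps are at most $180^\circ$, so all exterior angles are nonnegative. By (S2), every face has positive Euler characteristic and is therefore a disc. This gives both connectivity and the stated bound.
\end{proof}

We will use two consequences without further comment. First, an angle of at most $120^\circ$ between two edges is a gap. Second, a gap equals $180^\circ$ at a $2$-vertex, equals $120^\circ$ at a $3$-vertex, and is less than $120^\circ$ at every other vertex.

\begin{lemma}[Spacing]\label{lem:space}
Let $v\ne w$ be neighbors of $u$ with $\theta=\angle vuw<180^\circ$, and put $\beta=\angle uvw$.
\begin{enumerate}[label=(\alph*)]
\item We have $\beta>90^\circ-\theta/2$.
\item Let $x$ lie in the shell around $v$ through $w$, and let $y\ne x$ be a neighbor of $v$. Then $\angle xvy\ge\beta$. If equality holds, then $x$ is a neighbor of $y$ and $\angle vyx=\theta$.
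\item Let $y$ be a neighbor of $v$, strictly on the same side of the great circle $uv$ as $w$. If $\theta+\angle uvy\le180^\circ$, then $y=w$.
\item Two distinct points in shells of radius at most $\sqrt3\,\delta$ around $v$ subtend an angle of at least $30^\circ$ at $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The isosceles triangle $vuw$ has angle sum $\theta+2\beta>180^\circ$.

(b) The triangles $xvy$ and $wvu$ have the same two side lengths at $v$. Their third sides are at least $\delta$ and exactly $\delta$, respectively. Apply (S1).

(c) By (a), $0<\angle uvy<2\beta$. So $\angle wvy=|\angle uvy-\beta|<\beta$, and (b) with $x=w$ forces $y=w$.

(d) Write the radii as $s\delta$ and $t\delta$ with $s,t\in[1,\sqrt3]$. If the angle were below $30^\circ$, then by (S1) the squared distance between the points would be less than $(s^2+t^2-\sqrt3\,st)\,\delta^2$. The factor in parentheses is convex in $(s,t)$, and its values at the corners of the square are $2-\sqrt3$, $1$, $1$ and $6-3\sqrt3$. It is therefore at most $1$, contradicting the minimality of $\delta$.
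\end{proof}

\subsection{The nearest-neighbor graph}

We identify a solid with the radial projection of its edge graph. Joining each face center of the octahedron to the corners of its face gives the \emph{rhombic dodecahedron}. The same construction on the icosahedron gives the \emph{rhombic triacontahedron}. The \emph{theta graph} consists of three meridians $120^\circ$ apart, with vertices at the poles and on the equator.

\begin{proposition}[Shape of the graph]\label{prop:shape}
Up to rotation, $G$ is one of the graphs in Table~\ref{tab:shapes}.
\end{proposition}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Type & Graph & Degree counts\\
\midrule
I & regular $\ell$-gon on a great circle & $2^\ell$\\
II & tetrahedron, cube, dodecahedron & $3^4,\quad 3^8,\quad 3^{20}$\\
 & octahedron, icosahedron & $4^6,\quad 5^{12}$\\
 & cuboctahedron, icosidodecahedron & $4^{12},\quad 4^{30}$\\
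III & a Platonic solid with every edge bisected & as above, plus one $2$-vertex per edge\\
IV & rhombic dodecahedron, rhombic triacontahedron & $3^8\,4^6,\quad 3^{20}\,5^{12}$\\
 & theta graph & $2^3\,3^2$\\
\bottomrule
\end{tabular}
\caption{\emph{The possible nearest-neighbor graphs.} The symbol $k^\ell$ stands for $\ell$ vertices of degree $k$. No two of the graphs have the same counts.}
\label{tab:shapes}
\end{table}

\begin{proof}
In each case we assume that the earlier cases do not occur.

\step{Case 1: some edge joins a $3$-vertex $v$ to a vertex $u$ of degree at least $4$.}
Let $w,w'$ be the neighbors of $u$ next to $v$ on either side, with gaps $\theta\le\theta'$. Then $\theta+\theta'\le180^\circ$ and $\theta'<120^\circ$. By (S1), both points lie within $\sqrt3\,\delta$ of $v$. Neither is a neighbor of $v$, since an equilateral triangle cannot have angle $120^\circ$ at $v$ and a smaller angle at $u$. Put $\beta=\angle uvw$ and $\beta'=\angle uvw'$. Every direction at $v$ is within $60^\circ$ of an edge, so Lemma~\ref{lem:space}(a,b) gives
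\[
\beta>45^\circ,\qquad \beta+\beta'>90^\circ,\qquad \beta,\beta'\le60^\circ.
\]

Consider the shell around $v$ through $w$. By Lemma~\ref{lem:space}(b), each of its directions is more than $45^\circ$ from all three edges, and hence less than $15^\circ$ from the bisector of a gap. No two such directions are opposite, and by Lemma~\ref{lem:space}(d) each gap contains at most one. So the shell consists of three equally spaced points.

Measure directions at $v$ so that $u$, $w$ and $w'$ lie at $0^\circ$, $-\beta$ and $\beta'$. The shell has a point at $120^\circ-\beta$, which is less than $30^\circ$ from $\beta'$. By Lemma~\ref{lem:space}(d), that point is $w'$. Thus $w$ and $w'$ are equally far from $v$, so $\theta=\theta'\le90^\circ$ and $\beta=\beta'=60^\circ$. By the equality case of Lemma~\ref{lem:space}(b), the three faces at $v$ are rhombi with angles $120^\circ,\theta,120^\circ,\theta$.

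Every edge of these rhombi again falls under Case~1. By connectivity, all faces are congruent to them. The neighbors of each $3$-vertex span an equilateral triangle with angles $\theta\le90^\circ$, made of three half-rhombi, and these triangles tile the sphere. By (S3) they form an octahedron or an icosahedron, so $G$ is one of the two rhombic graphs.

\step{Case 2: some edge $uv$ joins two vertices of degree at least $4$.}
The four gaps beside this edge sum to at most $360^\circ$, so the two on one side sum to at most $180^\circ$. By Lemma~\ref{lem:space}(c), the face on that side is an equilateral triangle, with angles $\alpha\le90^\circ$. By (S1), every gap equal to $\alpha$ belongs to such a triangle.

All neighbors of $u$ have degree at least $4$. Indeed, if $\deg u=4$, two opposite gaps at $u$ equal $\alpha$, so every neighbor lies on a triangle and has a gap $\alpha$. If $\deg u=5$, the neighbors have the color of $v$, so Lemma~\ref{lem:star}(c) excludes degree $2$, while Case~1 excludes degree $3$. By connectivity, all degrees are at least $4$ and every edge borders a triangle.

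Suppose that all degrees are $4$. The gaps at each vertex alternate between $\alpha$ and $180^\circ-\alpha$. If $\alpha=90^\circ$, then $G$ is the octahedron. Otherwise the non-triangular faces are congruent regular $k$-gons with exterior angles $\alpha>60^\circ$, so $k\in\{4,5\}$. By (S3), $G$ is the cuboctahedron or the icosidodecahedron.

Suppose instead that there is a $5$-vertex. As five is odd, one of its edges borders two triangles. The other end of this edge has two consecutive acute gaps, so it is a $5$-vertex too. Now any edge between $5$-vertices borders two triangles, by Lemma~\ref{lem:space}(c). By Lemma~\ref{lem:star}(b), the corners of such a triangle have one color, and hence a common weight $\mu$ and weighted degree $5\mu$. If the third corner had degree $4$, Lemma~\ref{lem:star}(a) would make its weighted degree $4\mu$. So it is a $5$-vertex. Passing from face to face, we conclude that $G$ is the icosahedron.

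\step{Case 3: some edge joins two $k$-vertices, where $k\in\{2,3\}$.}
The neighbors of either end have one color, so they are all $k$-vertices, by Lemma~\ref{lem:star}(c) and the exclusion of Case~1. By connectivity, every vertex has degree $k$. For $k=2$, we obtain a regular polygon on a great circle. For $k=3$, all faces have sides $\delta$ and angles $120^\circ$, and $G$ is Platonic by (S3).

\step{Case 4: every edge joins a $2$-vertex to a vertex of degree at least $3$.}
Merge the two edges at each $2$-vertex. This gives a graph $H$ whose edges are great-circle arcs of length $2\delta$, with the $2$-vertices as midpoints. The two ends of each edge of $H$ share a color, so all vertices of $H$ have one color and one weighted degree $W_0$.

If $\delta\ge90^\circ$, the edges of $H$ leaving a vertex all reach its antipode. This must be a vertex, so $\delta=90^\circ$. Their midpoints lie on a great circle, more than $90^\circ$ apart, so there are three of them and $G$ is the theta graph. Now let $\delta<90^\circ$. If all vertices of $H$ have degree $3$, then $H$ is Platonic by (S3). We may thus assume that some vertex $u$ has degree at least $4$. We show that all faces of $H$ are triangles, so that $H$ is again Platonic.

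First observe that \emph{a face of $H$ in which two consecutive angles sum to at most $180^\circ$ is a triangle}. The two exterior angles there sum to at least $180^\circ$, and each of the others is at least $60^\circ$. So the face has at most four corners, by Lemma~\ref{lem:star}(d). An equilateral quadrilateral has equal opposite angles, which would make the exterior angles sum to at least $360^\circ$.

A midpoint next to a $3$-vertex has weight $W_0/3$. Since $W(u)=W_0$, some edge $uu'$ of $H$ must end at another vertex of degree at least $4$. As in Case~2, the two gaps on one side of it sum to at most $180^\circ$. So $H$ has a triangular face, with angles $\alpha\le90^\circ$.

It remains to cross an arbitrary side $uu'$ of such a triangle. Let $v$ be the midpoint of this side, and let $w,w'$ be the midpoints of the other two sides, next to $u,u'$ respectively. Measure directions at $v$ so that $u,w,w',u'$ lie at $0^\circ,\beta,180^\circ-\beta,180^\circ$. By Lemma~\ref{lem:space}(a,b), we have $\beta>45^\circ$, and every direction $\gamma$ in the shell around $v$ through $w$ and $w'$ satisfies $|\sin\gamma|\ge\sin\beta$.

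This shell has no third point $x$ with $\sin\gamma>0$. Such a point would lie on the shorter arc between $w$ and $w'$ of the circle containing the shell. The Euclidean triangle $wxw'$ would then be obtuse at $x$, giving $\|w-w'\|^2>2\varepsilon^2$. But \eqref{eq:chord}, applied at the third corner of the face, gives $\|w-w'\|^2<2\varepsilon^2$.

The sines of the remaining directions therefore lie in $[-1,-\sin\beta]$ and sum to $-2\sin\beta<-1$. So there are exactly two such directions, namely $-\beta$ and $180^\circ+\beta$. By the equality case of Lemma~\ref{lem:space}(b), the face across $uu'$ has angle $\alpha$ at both $u$ and $u'$. It is thus a triangle, and connectivity completes the proof.
\end{proof}

\subsection{Isolated points and colors}

\begin{lemma}[Isolated points]\label{lem:isolated}
Either $S$ has no isolated points, or $G$ has type I or III and the isolated points are the centers of all its faces. In the latter case they have one color.
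\end{lemma}

\begin{proof}
An isolated point is farther than $\delta$ from every vertex. In type IV, every point of the sphere is within $\delta$ of a $3$-vertex. In type II, the faces are regular, with at most five sides and angles at most $120^\circ$. The triangle formed by a side and the center of its face has angle at least $72^\circ$ at the center and at most $60^\circ$ elsewhere, so the circumradius is less than $\delta$. Neither type leaves room for an isolated point.

In types I and III, let $A$ be the vertex set of the polygon or of the Platonic solid. This set is a union of color classes. Indeed, the isolated points are exactly those with $W=0$. In type III, the set $A$ has one color, and a midpoint $v$ with the color of its neighbor $u$ would give $W(u)=W(v)=2m(u)=2m(v)$, contrary to Lemma~\ref{lem:star}(c).

Let $x$ be isolated. The points $a\in A$ that maximize $x\cdot a$ span a vertex, an edge or a two-dimensional face of the convex hull of $A$. By \eqref{eq:CB}, their sum is $\lambda x$, and $\lambda\ge0$ because $A$ sums to zero. For a vertex or an edge the sum is nonzero, so $x$ would lie on $G$, which is impossible. Hence $x$ is the center of a face of $G$; in type I, it is a pole.

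Finally, let $v$ be a $2$-vertex. The face centers nearest to $v$ are those of the two faces containing it. If one of them belongs to $S$, its color must occur a second time in its shell around $v$. So the other belongs to $S$ and has the same color. Passing from face to face proves the claim.
\end{proof}

\begin{lemma}[Colors]\label{lem:colors}
The points of $S$ of any given degree have one color, with the following possible exceptions, in which they split into blocks of one color each:
\begin{enumerate}[label=(\roman*)]
\item the vertices of an even polygon split into two alternating classes;
\item the $3$-vertices of the cube or the rhombic dodecahedron split into two regular tetrahedra;
\item the vertices of the octahedron split into three antipodal pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
Degree $0$ is covered by Lemma~\ref{lem:isolated}. For the octahedron and the rhombic dodecahedron, apply Lemma~\ref{lem:star}(a) to the neighbors of each vertex. In every other graph, we claim that the neighbors of each vertex have one color. By Lemma~\ref{lem:star}, only $4$-vertices need attention.

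In the cuboctahedron and the icosidodecahedron, the edges form great circles of $6$ and $10$ edges, respectively. Along each circle, vertices two steps apart share a color. Each neighbor of $u$ is an even number of steps from $-u$, so it has the color of $-u$.

In the bisected octahedron, let $w,w'$ be consecutive neighbors of a $4$-vertex, and use the notation of Case~4 for their face. The shell around $v$ through $w$ has four points. The point opposite to $w$ in this shell is also opposite to $w'$ among the neighbors of $u'$. So $c(w)=c(w')$ by Lemma~\ref{lem:star}(a), which proves the claim.

It follows that vertices joined by a walk of even length share a color. Thus $G$ has one color, or it is bipartite and each side has one color. The two sides have different degrees except in an even polygon and in the cube.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By \eqref{eq:hist}, the sets $S$ and $S'$ have equally many points of each degree. The positive degrees identify the graph in Table~\ref{tab:shapes}, and by Lemma~\ref{lem:isolated} the number of isolated points identifies the rest of the set. After a rotation, we may therefore assume that $S=S'$.

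Outside the exceptions of Lemma~\ref{lem:colors}, equation \eqref{eq:hist} now gives $c=c'$. In each exception the blocks have equal size, so \eqref{eq:hist} shows that $c$ and $c'$ differ only by a permutation of the blocks. Every such permutation is induced by a rotation that preserves $S$, and hence also the degrees. In (i), turn the polygon by one step. In (ii), make a quarter-turn about an axis through two opposite face centers of the cube. In (iii), the quarter-turns about the three axes induce all transpositions of the pairs. This gives a color-preserving rotation in every case.
\end{proof}

\end{document}
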